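\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\E}{{\bf E}}
\newcommand{\Pb}{{\bf P}}
\newcommand{\Var}{{\bf Var}}
\newcommand{\I}{{\bf I}}
\begin{document}
\title{What the growth of vocabulary tells about Zipf's law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Heaps curve of a text shows the number of different words as a function of the number of words read. We find how much this curve tells about the word probabilities in an infinite urn scheme. We prove its local asymptotic normality under the Zipf--Mandelbrot law and construct efficient estimators of the exponent. Their variances are expressed through the probability that an explicit random walk stays positive. We also prove that the infinite curves of a regularly varying distribution and of an arbitrary one have either equivalent or singular laws, and we give the criterion.
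\end{abstract}

\section{Introduction}

Heaps' law (Herdan, 1960; Heaps, 1978) says that the vocabulary of a text grows as a power of its length. Bahadur (1960) and Karlin (1967) obtained such growth in the infinite urn scheme. Balls (words of the text) fall independently into urns (words of the dictionary) with probabilities $p_1\ge p_2\ge\ldots>0$. We use three forms of Zipf's law, each with $\theta\in(0,1)$ and each more general than the preceding one:
\begin{gather}
p_i=c(i+\beta)^{-1/\theta},\quad \beta>-1,\label{man}\\
p_i=ci^{-1/\theta}(1+o(i^{-1/2})),\label{zipf}\\
p_i=i^{-1/\theta}L_0(i),\quad L_0\ \mbox{slowly varying}.\label{rv}
\end{gather}
In Mandelbrot's law (\ref{man}) we take $(\theta,c)\in(0,1)\times(0,\infty)$ as the parameter. The equation $\sum p_i=1$ determines $\beta$ as a smooth function of it.

Let $R_n$ be the number of urns occupied by the first $n$ balls, $R_0=0$. We call $(R_1,\ldots,R_n)$ the {\it curve} and denote its law by $P_p^n$, $n\le\infty$. Put
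\[
a_t=a_t(\theta,c)=\Gamma(1-\theta)(ct)^\theta .
\]
Chebunin \& Kovalevskii (2019) assumed (\ref{zipf}) with a known function $c=c(\theta)$, and estimated $\theta$ by the root $\theta_n^*$ of the equation $R_n=a_n(\theta,c(\theta))$. They proved that $\ln n\sqrt{R_n}(\theta_n^*-\theta)$ is asymptotically normal with variance $2^\theta-1$. This estimator uses the last point of the curve. Our aim is to find what the rest of the curve adds. How far can the variance $2^\theta-1$ be lowered? What can be learned about $p$, besides $\theta$ and $c$, if the curve is observed forever?

We use Karlin's poissonization. Let the balls arrive at the jumps of an independent Poisson process $\Pi$ of rate 1. The times $T_i$ of the first visits to the urns are independent and have densities $e_i(t)=p_ie^{-p_it}$. To observe the path $R_{\Pi(t)}$ is to observe the set $\xi=\{T_1,T_2,\ldots\}$ without the indices. Put
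\[
m_p(t)=\sum_i e_i(t),\qquad \Phi_p(t)=\int_0^tm_p(s)\,ds=\E R_{\Pi(t)} .
\]
By independence,
\begin{equation}\label{var}
\Var\sum_i u(T_i)=\int u^2m_p\,dt+\iint u(s)u(t)m_p'(s+t)\,ds\,dt\le\int u^2m_p\,dt .
\end{equation}

We need the following known facts. Let $\alpha(t)=\#\{i:p_i\ge1/t\}$. Under (\ref{rv}) this function varies regularly with index $\theta$, and as $t\to\infty$
\begin{equation}\label{kar}
\Phi_p(t)\sim\Gamma(1-\theta)\alpha(t),\quad tm_p(t)\sim\theta\Phi_p(t),\quad -tm_p'(t)\sim(1-\theta)m_p(t).
\end{equation}
Conversely, if $q$ is nonincreasing and $\Phi_q\sim\Phi_p$, then $q_i\sim p_i$ by Karamata's Tauberian theorem. See Karlin (1967) and Gnedin, Hansen \& Pitman (2007). Under (\ref{zipf}) we have $\E R_n=a_n+o(\sqrt{a_n})$, and the process
\[
Y_n(t)=(R_{[nt]}-a_nt^\theta)/\sqrt{a_n},\quad 0\le t\le1,
\]
converges weakly in the uniform metric to a centered Gaussian process with covariance $(s+t)^\theta-\max(s,t)^\theta$ (Chebunin \& Kovalevskii, 2016; 2019, Lemmas 1, 2 and Theorem 4).

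Estimators based on the curve were studied by Chebunin \& Kovalevskii (2017). They proved asymptotic normality of estimators $\int\ln R_{[nt]}\,dA(t)$, which do not require knowledge of $c$. Favaro \& Naulet (2023) found the minimax rate up to logarithmic factors for a different observation, the sizes of all the occupied urns. We know of no information bound for the curve, and of no criterion for equivalence of its laws.

The difficulty is that the likelihood of $\xi$ is a sum over all ways to restore the indices. Han \& Niles-Weed (2024) studied finite mixtures of this kind. They compared such a mixture with an i.i.d.\ sample, and with a mixture that differs in one component. Holroyd \& Soo (2013) and Peres \& Sly (2014) studied when the removal of a point from a randomly perturbed lattice can be detected. Here infinitely many components change at once, and their changes may cancel. Our main tool, Theorem \ref{comp}, takes this cancellation into account.

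In Section 2 we construct two estimators, for known and for unknown $c$, and compute their variances. In Section 3 we prove local asymptotic normality of the curve, so these variances cannot be improved. In Section 4 we describe all $q$ for which $P_q^\infty$ is equivalent to $P_p^\infty$. Theorem \ref{comp} is proved in the Appendix, independently of the other sections.

The total variation distance is $d(P,Q)=\sup_A|P(A)-Q(A)|$. We write ${\bf N}_{0,v}$ for the centered normal law with variance $v$, and $\Rightarrow$ for weak convergence. Constants $C$ may change from line to line.

\section{Estimators that use the whole curve}

Let $\nu=\nu_\theta$ be the law with density $\theta t^{\theta-1}$ on $(0,1]$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\nu)$. Let $Z,Z_1,Z_2,\ldots$ be i.i.d.\ with $\Pb(Z>z)=(1+z)^{\theta-1}$, $z\ge0$. Put $S_k=\ln(Z_1\cdots Z_k)$, $S_0=0$, and
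\[
\sigma=\sigma(\theta)=\Pb(S_k>0\ \mbox{for all}\ k\ge1).
\]
The operator
\[
K\psi(t)=(1-\theta)t^{1-\theta}\int_0^1(s+t)^{\theta-2}\psi(s)\,ds=\E[\psi(tZ);\,tZ\le1]
\]
is symmetric in $L^2(\nu)$. It describes the limiting covariance of $Y_n$, since
\begin{equation}\label{cov}
\langle \I_{(0,s]},(I-K)\I_{(0,t]}\rangle=(s+t)^\theta-\max(s,t)^\theta .
\end{equation}
The function
\[
\E Z^{-z}=\Gamma(1-z)\Gamma(1-\theta+z)/\Gamma(1-\theta)
\]
is strictly convex and equals 1 at $z=0$ and $z=\theta$. So it is less than 1 on $(0,\theta)$. As $Kt^{-z}\le t^{-z}\E Z^{-z}$, Schur's test gives $\|K\|<1$. For $j,l\in\{0,1\}$ define
\[
\phi_0=1,\quad \phi_1(t)=\frac1\theta+\ln t,\quad \psi_j=(I-K)^{-1}\phi_j,\quad J_{jl}=\langle\phi_j,\psi_l\rangle .
\]
For example, $\psi_0(t)$ is the mean number of steps that $tZ_1\cdots Z_k$ takes to exceed 1.

\begin{Lemma}\label{WH}
The matrix $J$ is positive definite, $J_{00}=\sigma^{-2}$, and $(J^{-1})_{11}=\theta^2\sigma^2$. Moreover,
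\begin{equation}\label{sig}
\ln\sigma^2=\frac1{2\pi}\int_{-\infty}^\infty\ln\left(1-\frac{|\Gamma(1-\theta/2+{\rm i}\omega)|^2}{\Gamma(1-\theta)}\right)\frac{\theta\,d\omega}{\omega^2+\theta^2/4}.
\end{equation}
We have $\sigma^2<2^\theta-1$ for all $\theta\in(0,1)$, and $\sigma^2=O(\theta^2)$ as $\theta\to0$.
\end{Lemma}

{\it Proof.} We use the classical Wiener--Hopf factorization of a random walk. By the Neumann series,
\[
\langle f,(I-K)^{-1}g\rangle=\sum_{k\ge0}\int_{-\infty}^\infty\theta e^{\theta x}\,
\E\Big[f(e^x)g(e^{x+S_k});\ x+\max_{0\le j\le k}S_j\le0\Big]dx .
\]
Split the path at the time $j$ of its maximum, substitute $y=x+S_j$, and reverse the order of the first $j$ steps. The right side becomes
\[
\int_{-\infty}^0\theta e^{\theta y}\,Wg(e^y)\sum_{j\ge0}\E[e^{-\theta S_j}f(e^{y-S_j});\,S_1,\ldots,S_j>0]\,dy,
\]
where
\[
Wg(t)=\sum_{l\ge0}\E[g(te^{S_l});\,S_1,\ldots,S_l<0].
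\]
The density $w(x)=(1-\theta)e^x(1+e^x)^{\theta-2}$ of $\ln Z$ satisfies $w(-x)=e^{-\theta x}w(x)$. So the sum over $j$ equals $Wf(e^y)$, and
\[
\langle f,(I-K)^{-1}g\rangle=\langle Wf,Wg\rangle .
\]

By time reversal, $W\phi_0$ is the mean number of descending ladder epochs, counting the epoch 0. Thus $W\phi_0=1/\sigma$, and $W\phi_1=\phi_1/\sigma-b$ with a constant $b$. Both series converge, since $\E e^{-\theta S_l/2}$ decreases geometrically. We have $\langle\phi_0,\phi_1\rangle=0$ and $\|\phi_1\|=1/\theta$. Hence
\[
J=\left(\begin{array}{cc}\sigma^{-2}&-b/\sigma\\-b/\sigma&(\theta\sigma)^{-2}+b^2\end{array}\right),
\]
which gives the first assertions.

By the formula of Sparre Andersen (Feller, 1971, Sect.\ XII.7),
\[
W\phi_0=\exp\sum_{k\ge1}\frac{\Pb(S_k<0)}k .
\]
Let $\Omega$ have the Cauchy law with scale $\theta/2$, and let
\[
\rho(\omega)=\E Z^{-\theta/2+{\rm i}\omega}=|\Gamma(1-\theta/2+{\rm i}\omega)|^2/\Gamma(1-\theta).
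\]
The symmetry of $w$ gives
\[
2\Pb(S_k<0)=\E e^{-\theta S_k/2-\theta|S_k|/2}=\E\rho(\Omega)^k .
\]
So $\ln\sigma^2=\E\ln(1-\rho(\Omega))$, which is (\ref{sig}). On the other hand,
\[
\E(1-\rho(\Omega))=1-2\Pb(Z<1)=2^\theta-1 .
\]
Thus $\sigma^2$ and $2^\theta-1$ are the geometric and the arithmetic mean of the same nonconstant random variable, and $\sigma^2<2^\theta-1$.

Finally, let $\theta\le1/2$. The function $\E Z^{-z}$ has a uniformly bounded second derivative in the strip $0\le{\rm Re}\,z\le\theta$ and equals 1 at $0$ and $\theta$. Also, $\rho$ is even. So $1-\rho(\omega)\le C(\theta^2+\omega^2)$, and $\ln\sigma^2\le2\ln\theta+C$. $\Box$

\medskip
We add a subscript $\vartheta$ to the objects above when they are computed with $\vartheta$ in place of the true value $\theta$. Let ${\cal B}$ be the space of $C^1$ functions on $(0,1]$ with finite norm
\[
\|\psi\|_*=\sup_t t^{\theta/4}(|\psi(t)|+t|\psi'(t)|).
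\]
For $\psi\in{\cal B}$ put
\[
\widehat\nu_n(\psi)=\frac1{R_n}\sum_{k=1}^n\psi(k/n)(R_k-R_{k-1}),
\]
\begin{equation}\label{Del}
\Delta_n(\psi)=\frac{R_n\widehat\nu_n(\psi)-a_n\int\psi\,d\nu}{\sqrt{a_n}}=\psi(1)Y_n(1)-\int_0^1Y_n(t)\psi'(t)\,dt .
\end{equation}

\begin{Lemma}\label{clt}
For $\vartheta$ near $\theta$, the functions $\psi_{j,\vartheta}$ belong to ${\cal B}$ and depend continuously on $\vartheta$ in its norm. Under (\ref{zipf}), we have $\sup_{\|\psi\|_*\le1}|\Delta_n(\psi)|=O_P(1)$, and $\Delta_n(\psi)\Rightarrow{\bf N}_{0,\langle\psi,(I-K)\psi\rangle}$ for every $\psi\in{\cal B}$.
\end{Lemma}

{\it Proof.} Differentiation of the kernel gives
\[
t(K_\vartheta\psi)'(t)=\E_\vartheta\left[\Big(1-\vartheta-\frac{2-\vartheta}{1+Z}\Big)\psi(tZ);\ tZ\le1\right].
\]
Both this operator and $K_\vartheta$ have the form $\int_0^{1/t}\psi(tz)k_\vartheta(z)\,dz$, where $k_\vartheta$ is continuous in $\vartheta$ as an element of $L^1(z^{-\theta/4}dz)$. So they are bounded and norm continuous in $\vartheta$ on the space of continuous functions with norm $\sup t^{\theta/4}|\psi(t)|$. In this space the norm of $K_\vartheta$ is at most $\E_\vartheta Z^{-\theta/4}<1$. The first assertion now follows from the Neumann series and the equation $\psi_j=\phi_j+K\psi_j$.

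The indicators of occupancy are negatively correlated, so $\Var R_k\le\E R_k$. Together with $\E R_k=a_k+O(\sqrt{a_k})$ this gives $\E Y_n^2(t)\le Ct^\theta$ for all $n$ and $t$. By (\ref{Del}) we get the second assertion. We also see that the integral over $(0,\delta)$ in (\ref{Del}) has mean modulus $O(\delta^{\theta/4})$, uniformly in $n$. The third assertion follows from the weak convergence of $Y_n$ and (\ref{cov}). $\Box$

\medskip
We improve two known estimators by one correction step. If $c(\cdot)$ is known, let $\theta_n^*$ be the root of $R_n=a_n(\vartheta,c(\vartheta))$ nearest to $\ln R_n/\ln n$, and put
\[
\widehat\theta_n=\theta_n^*+\frac{\sigma^2(\theta_n^*)\,\widehat\nu_n(\psi_{0,\theta_n^*})-1}{\ln n}.
\]
If $c$ is unknown, take the estimator $\overline\theta_n=\log_2(R_n/R_{[n/2]})$ of Chebunin \& Kovalevskii (2017), and put
\[
\widetilde\theta_n=\overline\theta_n+\widehat\nu_n(\chi_{\overline\theta_n}),\qquad
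\chi=(J^{-1})_{10}\psi_0+(J^{-1})_{11}\psi_1 .
\]
Both estimators are defined with probability tending to 1.

\begin{Theorem}\label{est}
Let (\ref{zipf}) hold. Then
\[
\sqrt{R_n}(\widetilde\theta_n-\theta)=\Delta_n(\chi)+o_P(1)\Rightarrow{\bf N}_{0,\theta^2\sigma^2}.
\]
If $c=c(\theta)$ for a known positive $C^1$ function, then
\[
\ln n\sqrt{R_n}(\widehat\theta_n-\theta)=\sigma^2\Delta_n(\psi_0)+o_P(1)\Rightarrow{\bf N}_{0,\sigma^2}.
\]
\end{Theorem}

{\it Proof.} Let $g_\vartheta$ be continuous in ${\cal B}$, with $\int g_\vartheta\,d\nu_\vartheta=0$, and let $\vartheta_n-\theta=O_P(a_n^{-1/2})$. Note that $\phi_1$ is the derivative in $\theta$ of the logarithm of the density of $\nu_\theta$. By Lemma \ref{clt},
\begin{align*}
\frac{R_n}{\sqrt{a_n}}\widehat\nu_n(g_{\vartheta_n})
&=\Delta_n(g_{\vartheta_n})+\sqrt{a_n}\int g_{\vartheta_n}\,d(\nu_\theta-\nu_{\vartheta_n})\\
&=\Delta_n(g_\theta)-\sqrt{a_n}(\vartheta_n-\theta)\langle g_\theta,\phi_1\rangle+o_P(1).
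\end{align*}
Tightness of $Y_n$ gives $R_n/a_n\to1$ in probability and $\overline\theta_n-\theta=O_P(a_n^{-1/2})$. Take $g=\chi$. Then $\langle\chi,\phi_0\rangle=0$, $\langle\chi,\phi_1\rangle=1$ and $\langle\chi,(I-K)\chi\rangle=(J^{-1})_{11}$. By Lemma \ref{WH} we get the first assertion.

The derivative of $\ln a_n(\vartheta,c(\vartheta))$ is $\ln n+O(1)$ near $\theta$. So
\[
\ln n\sqrt{a_n}(\theta_n^*-\theta)=\Delta_n(1)+o_P(1).
\]
Take $g=\sigma^2\psi_0-1$ and $\vartheta_n=\theta_n^*$. Here $\sqrt{a_n}(\vartheta_n-\theta)=o_P(1)$, and the terms $\Delta_n(1)$ cancel. The limiting variance is $\sigma^4J_{00}=\sigma^2$. $\Box$

\medskip
By Lemma \ref{WH}, $\widehat\theta_n$ is better than $\theta_n^*$ for every $\theta$, and the ratio of their variances tends to 0 as $\theta\to0$. For $\theta=1/2$, numerical integration in (\ref{sig}) gives $\sigma^2\approx0.33$, while $2^\theta-1\approx0.41$. For unknown $c$ the limiting variance falls from about $0.76$ for $\overline\theta_n$ to about $0.08$ for $\widetilde\theta_n$.

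\section{Lower bounds for estimators based on the curve}

Let $p$ be the law (\ref{man}) with parameter $(\theta,c)$. Let $q=q^{(n)}$ be the law (\ref{man}) with a parameter $(\theta_n,c_n)$ such that
\begin{equation}\label{loc}
\frac{a_n(\theta_n,c_n)-a_n}{\sqrt{a_n}}\to h_0,\qquad \sqrt{a_n}(\theta_n-\theta)\to h_1 .
\end{equation}
Then $c_n-c$ and $\beta_n-\beta$ are $O(n^{-\theta/2}\ln n)$, and $\sum|q_i-p_i|\to0$.

We begin with the poissonized scheme. For $\lambda>0$ put
\[
\phi^\lambda(t)=\lambda^{\theta/2}(h_0+h_1\phi_1(\lambda t)),\quad
\psi^\lambda=(I-K)^{-1}\phi^\lambda,\quad V_\lambda=\langle\phi^\lambda,\psi^\lambda\rangle .
\]
The number $V_\lambda$ is continuous in $\lambda$. We extend functions $\psi\in L^2(\nu)$ by zero to $(1,\infty)$ and put
\[
D_T(\psi)=a_T^{-1/2}\sum_i\big(\psi(T_i/T)-\E_p\psi(T_i/T)\big).
\]

\begin{Lemma}\label{plan}
Let $T/n\to\lambda$, and fix $N\ge0$. Under $p$, the logarithm of the likelihood ratio of $q$ to $p$ for the observation
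\[
X_{N,T}=\big(T_1,\ldots,T_N,\ \{T_i:i>N\}\cap[0,T]\big)
\]
equals $D_T(\psi^\lambda)-V_\lambda/2+o_P(1)$, and $D_T(\psi^\lambda)\Rightarrow{\bf N}_{0,V_\lambda}$.
\end{Lemma}

{\it Proof.} The function $x\mapsto cx^{-1/\theta}\exp(-ctx^{-1/\theta})$ is unimodal and is at most $1/t$. Its integral over $(0,\infty)$ is $\overline m_p(t)=\theta a_t/t$. So $|m_p-\overline m_p|\le C/t$, and likewise for $q$, uniformly in $n$. In particular, $m_p\le C\overline m_p$ on $(0,\infty)$. By (\ref{loc}), uniformly in $1\le t\le T$,
\[
\frac{\overline m_q(t)}{\overline m_p(t)}=\frac{\theta_n}{\theta}\,\frac{a_n(\theta_n,c_n)}{a_n}\Big(\frac tn\Big)^{\theta_n-\theta}
=1+\frac{\phi^\lambda(t/T)+o(1+|\ln(t/T)|)}{\sqrt{a_T}} .
\]
It follows that
\begin{equation}\label{mq}
\int_0^T\left(\frac{m_q(t)}{m_p(t)}-1-\frac{\phi^\lambda(t/T)}{\sqrt{a_T}}\right)^2m_p(t)\,dt\to0 .
\end{equation}
Indeed, for fixed $t_0\ge1$ the integral over $[t_0,T]$ is at most $o(1)+Ct_0^{-\theta}$. The integral over $[0,t_0]$ tends to 0, because $|m_q-m_p|\le\sum|q_i-p_i|$.

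Now we imitate $q$ by a law with an explicit likelihood. Let $\psi$ be bounded and continuous on $(0,1]$. Put $u(t)=\psi(t/T)/\sqrt{a_T}$ and
\[
f_i=\frac{e_ie^{u}}{\E_p e^{u(T_i)}}=e_i\big(1+u-\E_pu(T_i)+O(1/a_T)\big).
\]
We have
\[
\frac{\sqrt{a_T}}{m_p(Tx)}\sum_ie_i(Tx)\E_pu(T_i)=-\int_0^T\psi(s/T)\frac{m_p'(s+Tx)}{m_p(Tx)}\,ds .
\]
This function of $x\in(0,1]$ is bounded by $\sup|\psi|$ and tends to $K\psi(x)$ by (\ref{kar}). Dominated convergence, (\ref{var}) and (\ref{mq}) give
\[
\Var D_T(\psi)\to\langle\psi,(I-K)\psi\rangle,\qquad
\int_0^T\frac{(\sum_if_i-m_q)^2}{m_p}\,dt\to\|(I-K)\psi-\phi^\lambda\|^2 .
\]

Choose $B$ so that $\sum_{i>n^B}(p_i+q_i)=O(n^{-3})$. Apply Theorem \ref{comp} to the sequence $(p_i)_{i>N}$. For $N<i\le n^B$ take the densities $f_i$ and $q_ie^{-q_it}$, with $\varepsilon_i=Cn^{-\theta/2}\ln n$. For $i>n^B$ take both densities equal to $e_i$, with $\varepsilon_i=0$. The sum in Theorem \ref{comp} is $O(n^{-\theta}\ln^3n)$, and $\sum_{i>N}e_i\ge m_p/C_N$. The indices $i\le N$ and $i>n^B$ contribute $o(1)$ both to the last displayed integral and to the total variation distance. So the distance between the laws of $X_{N,T}$ under $q$ and under $(f_i)$ is at most
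\[
C_N\|(I-K)\psi-\phi^\lambda\|+o(1).
\]

The likelihood ratio of $(f_i)$ to $(e_i)$ is
\[
L=e^{\sum u(T_i)}\big/\,\E_pe^{\sum u(T_i)},
\]
and it is a function of $X_{N,T}$. Hence its distance in $L^1$ from the required likelihood ratio is at most twice the bound above. Since $\sum\E_p|u(T_i)|^3\to0$, the sum $D_T(\psi)$ is asymptotically normal, and Taylor's formula gives
\[
\ln L=D_T(\psi)-\langle\psi,(I-K)\psi\rangle/2+o(1).
\]
Finally, $\Var D_T(\psi-\psi^\lambda)\le C\|\psi-\psi^\lambda\|^2$ by (\ref{var}). It remains to let $\psi\to\psi^\lambda$ in $L^2(\nu)$. $\Box$

\medskip
Poissonization adds noise, so Lemma \ref{plan} does not yet give a lower bound for the curve. We need a way back from $\xi$ to the curve. The following construction applies to any $p$ satisfying (\ref{rv}), when the balls follow any distribution $q$ with infinite support.

Let $T_{(1)}<T_{(2)}<\ldots$ be the points of $\xi$. Let $M_k$ be the total probability of the urns that are empty just after $T_{(k)}$. Condition on the order in which the urns are first visited. Then the gaps $T_{(k+1)}-T_{(k)}$ are independent and exponential with rates $M_k$. The gaps between the jumps of $(R_n)$ are independent and geometric with parameters $M_k$.

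Put $\kappa(x)=-\ln(1-x)/x$. Let the numbers $\widehat M_k\in(0,1)$ depend only on the order. Define the {\it rounded curve} $\widehat R$ as the curve with the first jump at 1 and with gaps
\[
\big\lceil (T_{(k+1)}-T_{(k)})/\kappa(\widehat M_k)\big\rceil,\quad k\ge1 .
\]
If $\widehat M_k=M_k$ for all $k$, then $\widehat R$ has exactly the law $P_q^\infty$. Let $1-H_k$ be the Hellinger affinity of the exponential laws with rates $M_k\kappa(M_k)$ and $M_k\kappa(\widehat M_k)$. Then
\[
H_k=1-1\Big/\cosh\Big(\frac12\ln\frac{\kappa(M_k)}{\kappa(\widehat M_k)}\Big).
\]
Put $\mu(x)=m_p(\Phi_p^{-1}(x))$. As $\mu(k)\le\mu(1)<1$, we have
\begin{equation}\label{Hk}
H_k\le C(M_k-\mu(k))^2\quad\mbox{if }\widehat M_k=\mu(k).
\end{equation}

\begin{Lemma}\label{miss}
Let $p$ satisfy (\ref{rv}), let $T\le\infty$, and let $\int_0^T(m_q-m_p)^2/m_p\,dt\le A$. There are numbers $\delta_l\to0$, depending only on $p$ and $A$, such that
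\[
\sum_{l<k\le\Phi_p(T)/3}\E_q(M_k-\mu(k))^2\le\delta_l .
\]
\end{Lemma}

{\it Proof.} Each term is at most 1, so we may assume that $l$ is large. Put $t(y)=\Phi_p^{-1}(y)$. By (\ref{kar}), the functions $t$ and $\mu$ vary regularly with indices $1/\theta$ and $1-1/\theta$, and $|\mu'(x)|\le C\mu(x)/x$ for $x\ge1$. Choose $b\in(1/2,1)$ with $b<1/\theta-1/2$. Then $\mu(x)^2x^{2b-2}$ and $1/t(x)$ are integrable at infinity.

The function $M(t)=\sum q_i\I(T_i>t)$ is nonincreasing, and $M_k=M(T_{(k)})$. We have $\E_qM(t)=m_q(t)$ and $\Var_qM(t)\le\sum q_i^2e^{-q_it}\le1/t$. By the Cauchy--Schwarz inequality, $|\Phi_q(t(y))-y|\le\sqrt{Ay}$ for $y\le\Phi_p(T)$.

Let $x\in[k,k+1]$ and $y_\pm=x\pm x^b$. By Bernstein's inequality for sums of independent indicators, $t(y_-)<T_{(k)}\le t(y_+)$ outside an event of probability at most $2\exp(-k^{2b-1}/C)$. In this case $M_k$ lies between $M(t(y_+))$ and $M(t(y_-))$. Hence
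\begin{align*}
\E_q(M_k-\mu(k))^2\le{}&2e^{-k^{2b-1}/C}+C\mu(x)^2x^{2b-2}\\
&+\sum_\pm\Big(\frac1{t(y_\pm)}+2(m_q-m_p)^2(t(y_\pm))\Big).
\end{align*}
Integrate over $x\in[k,k+1]$ and sum over $k$. Since $dy_\pm/dx\to1$, the last term contributes at most
\[
C\int_{t(l/2)}^T(m_q-m_p)^2m_p\,dt\le CA\mu(l/2)^2 .
\]
The other terms give tails of convergent series and integrals. $\Box$

\begin{Theorem}\label{lan}
Let $p$ and $q$ be laws (\ref{man}) that satisfy (\ref{loc}), and let $h=(h_0,h_1)^\top$. Then, under $p$,
\[
\ln\frac{dP_q^n}{dP_p^n}=h_0\Delta_n(\psi_0)+h_1\Delta_n(\psi_1)-\frac12h^\top Jh+o_P(1).
\]
The vector $(\Delta_n(\psi_0),\Delta_n(\psi_1))$ is asymptotically normal with zero mean and covariance matrix $J$.
\end{Theorem}

{\it Proof.} The last assertion follows from Lemma \ref{clt}. Put $\Lambda=dP_q^n/dP_p^n$, $\psi=h_0\psi_0+h_1\psi_1$ and $V=V_1=h^\top Jh$. We place the curve between two poissonized observations.

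{\it Step 1.} Let $T=n-\sqrt n\ln n$. The path $X'=(R_{\min(\Pi(t),n)})_{t\le T}$ is a function of the curve and $\Pi$. So its likelihood ratio is $\Lambda'=\E_p(\Lambda\mid X')$. Under both $p$ and $q$, the set of its jumps coincides with $X_{0,T}$ with probability tending to 1. By Lemma \ref{plan}, $\ln\Lambda'=D_T(\psi)-V/2+o_P(1)$.

The sum $D_T(\psi)$ is given by the right side of (\ref{Del}), with $Y_n(t)$ replaced by $Y'(t)=(R_{\Pi(Tt)}-\Phi_p(Tt))/\sqrt{a_T}$. Again $\E Y'(t)^2\le Ct^\theta$. Concavity of $\E R_k$ gives $\E|R_k-R_l|\le|k-l|\,\E R_l/l$. So, for fixed $t>0$,
\[
\E|R_{\Pi(Tt)}-R_{[nt]}|=O(n^{\theta-1/2}\ln n)=o(\sqrt{a_n}),
\]
and $\E|Y'(t)-Y_n(t)|\to0$. By dominated convergence, $D_T(\psi)-\Delta_n(\psi)=o_P(1)$. Thus
\begin{equation}\label{Lp}
\ln\Lambda'=\Delta_n(\psi)-V/2+o_P(1),\qquad \E_p\sqrt{\Lambda'}\to e^{-V/8}.
\end{equation}
The second relation holds because $\sqrt{\Lambda'}$ is bounded in $L^2$.

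{\it Step 2.} We prove that
\begin{equation}\label{aff}
\liminf\E_p\sqrt\Lambda\ge e^{-V/8}.
\end{equation}
Fix $\lambda\in(1,2)$, put $T=\lambda n$, and take $l$ so large that $\kappa(\mu(l))<\lambda$. For $k\le l$, let $\widehat M_k$ be the mass of the empty urns computed with the probabilities $p_i$. For $k>l$, let $\widehat M_k=\mu(k)$. The next two paragraphs apply under $q$, and also under $p$ as a special case.

With probability tending to 1 we have $R_n\le R_{\Pi(T)}\le2a_n$. Then the curve up to time $n$ is determined by its first $[2a_n]$ gaps. By the Hellinger bound for product measures, applied conditionally on the order, the distance between the law of $(\widehat R_k)_{k\le n}$ and $P_q^n$ is at most
\[
o(1)+\Big(2\sum_{k\le2a_n}\E_qH_k\Big)^{1/2}\le o(1)+C\sqrt{\delta_l}.
\]
Here the terms with $k\le l$ tend to 0, since $\sum|q_i-p_i|\to0$. For the other terms we used (\ref{Hk}) and Lemma \ref{miss}, with a large multiple of $n$ as the horizon. The assumption of that lemma holds by (\ref{mq}).

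Suppose that the first $l$ visited urns have indices at most $N$. Then the rounded gaps between the points of $\xi\cap[0,T]$ can be computed from $X_{N,T}$. The last of these points is $T(1-o_P(1))$, and $T_{(l+1)}=O_P(1)$. So the sum of these gaps is at least $T(1-o_P(1))/\kappa(\mu(l))$, which exceeds $n$ with probability tending to 1. Thus $(\widehat R_k)_{k\le n}$ equals a function of $X_{N,T}$, the same for $p$ and $q$, outside an event whose probability tends to 0 as $n\to\infty$ and then $N\to\infty$.

The Hellinger affinity does not decrease under measurable maps, and it is uniformly continuous in total variation. For $X_{N,T}$ it tends to $e^{-V_\lambda/8}$ by Lemma \ref{plan}. Let $N\to\infty$, then $l\to\infty$, and then $\lambda\downarrow1$. We get (\ref{aff}).

{\it Step 3.} As $\Lambda'=\E_p(\Lambda\mid X')$, relations (\ref{Lp}) and (\ref{aff}) give
\[
0\le\E_p\frac{(\sqrt\Lambda-\sqrt{\Lambda'})^2}{\sqrt{\Lambda'}}=2\big(\E_p\sqrt{\Lambda'}-\E_p\sqrt\Lambda\big)\le o(1).
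\]
The sequence $\ln\Lambda'$ is tight. So $\Lambda/\Lambda'\to1$ in probability. $\Box$

\medskip
If $c(\cdot)$ is known, then $\theta_n=\theta+h_0/(\sqrt{a_n}\ln n)$ and $c_n=c(\theta_n)$ satisfy (\ref{loc}) with $h_1=0$. The information for $h_0$ is $J_{00}$. If $c$ is unknown, then $h_0$ is a nuisance parameter, and the variance bound for $h_1$ is $(J^{-1})_{11}$. As usual, an estimator is called regular if its normalized error has the same limit law under all the local alternatives of the model.

We apply the convolution theorem and the local asymptotic minimax theorem of H\'ajek and Le Cam (van der Vaart \& Wellner, 1996, Sect.\ 3.11). The expansions in Theorem \ref{est} and Le Cam's third lemma show that our estimators are regular. Together with Lemma \ref{WH} this gives the following result.

\begin{Corollary}
Consider the model (\ref{man}), and let $\vartheta_n$ be any estimators based on $(R_1,\ldots,R_n)$. If $c(\cdot)$ is a known positive $C^1$ function, then
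\[
\lim_{A\to\infty}\liminf_{n\to\infty}\sup_{|h_0|\le A}a_n\ln^2n\ \E_q(\vartheta_n-\theta_n)^2\ge\sigma^2 .
\]
If $c$ is unknown and $(\theta_n,c_n)$ is defined by equalities in (\ref{loc}), then
\[
\lim_{A\to\infty}\liminf_{n\to\infty}\sup_{|h|\le A}a_n\,\E_q(\vartheta_n-\theta_n)^2\ge\theta^2\sigma^2 .
\]
The limit law of every regular estimator is a convolution with ${\bf N}_{0,\sigma^2}$ in the first case, and with ${\bf N}_{0,\theta^2\sigma^2}$ in the second. So $\widehat\theta_n$ and $\widetilde\theta_n$ are efficient, and $\theta_n^*$ is inefficient for every $\theta$.
\end{Corollary}

The lower bounds hold already in the narrow model (\ref{man}), while Theorem \ref{est} holds in the wide model (\ref{zipf}). The bounds concern the curve only. They do not apply to estimators that use the numbers of balls in the urns.

\section{Distributions with indistinguishable curves}

Now we observe the infinite curve. Let $q_1\ge q_2\ge\ldots\ge0$ be an arbitrary probability distribution. The probability that ball $n+1$ occupies a new urn is
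\[
r_q(n)=\E_qR_{n+1}-\E_qR_n=\sum_iq_i(1-q_i)^n .
\]

We first need a Tauberian remainder estimate. Polynomial approximation is the classical method for such estimates (Korevaar, 2004, Ch.\ VII). The reduction to a smooth test function is a form of the inequality of Rio (2009) between the Wasserstein and Zolotarev distances.

\begin{Lemma}\label{taub}
Let $p$ satisfy (\ref{rv}), and let
\begin{equation}\label{hel}
\int_0^\infty(\sqrt{m_p}-\sqrt{m_q})^2dt<\infty .
\end{equation}
Then $q_i\sim p_i$, $\int_0^\infty(m_q-m_p)^2/m_p\,dt<\infty$, and
\[
\sum_{N\le i\le2N}(q_i/p_i-1)^2=O(N/\ln^2N).
\]
In particular, $\sum_i(q_i/p_i-1)^2/i<\infty$.
\end{Lemma}

{\it Proof.} By the triangle inequality in $L^2(0,t)$, the difference $\sqrt{\Phi_q}-\sqrt{\Phi_p}$ is bounded. So $|\Phi_q-\Phi_p|\le C\sqrt{\Phi_p}$ for $t\ge1$. Hence $q_i\sim p_i$ and $m_q\sim m_p$, which gives the first two assertions.

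Put $t=1/p_N$, so that $\Phi_p(t)+\Phi_q(t)\le CN$. Let
\[
x_i=1-e^{-p_it},\quad y_i=1-e^{-q_it},\quad w_i=\frac{x_i+y_i}2,\quad d_i=\frac{x_i-y_i}2 .
\]
Both $x_i$ and $y_i$ decrease to 0, so $|d_i-d_j|\le|w_i-w_j|$. Hence there is a 1-Lipschitz function $g$ on $[0,1]$ with $g(w_i)=d_i$ for all $i$, and $g(0)=0$. For $G(x)=\int_0^xg$ we have
\[
G(x_i)-G(y_i)=2d_i^2+\int_{w_i-d_i}^{w_i+d_i}(g(x)-g(w_i))\,dx\ge d_i^2 .
\]

The function $k(x)=G(x)/x=\int_0^1g(xs)\,ds$ satisfies $|k|\le1/2$, $|k'|\le1/2$, and $|xk''|=|g'-2k'|\le2$ almost everywhere. So the derivative of the even periodic function $k(\sin^2(v/2))$ is 3-Lipschitz. By Jackson's theorem, an even trigonometric polynomial of degree less than $L$ approximates this function within $C/L^2$. Multiplying by $x$, we get an algebraic polynomial $Q$ of degree at most $L$ with
\[
|G(x)-Q(x)|\le Cx/L^2,\quad 0\le x\le1 .
\]
It vanishes at 0 and is bounded on $[0,1]$ by an absolute constant. Therefore
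\[
Q(x)=\sum_{j=1}^Lb_j(1-(1-x)^j),\qquad \sum_j|b_j|\le C_0^L,
\]
with an absolute constant $C_0>1$. Using $\Phi_p(jt)\le j\Phi_p(t)$, we obtain
\[
\sum_id_i^2\le\frac{CN}{L^2}+\sum_{j=1}^Lb_j(\Phi_p(jt)-\Phi_q(jt))\le\frac{CN}{L^2}+CC_0^L\sqrt{LN}.
\]
Take $L=[\ln N/(4\ln C_0)]$. Then the right side is $O(N/\ln^2N)$. For large $N$ and $N\le i\le2N$, the numbers $p_it$ and $q_it$ stay in a compact subset of $(0,\infty)$. So $|q_i/p_i-1|\le C|d_i|$, and the third assertion follows. The last one follows by summation over $N=2^k$. $\Box$

\begin{Theorem}\label{dich}
Let $p$ satisfy (\ref{rv}), and let $q$ be any distribution. If
\begin{equation}\label{crit}
\sum_{n\ge0}\Big(\sqrt{r_p(n)}-\sqrt{r_q(n)}\Big)^2<\infty,
\end{equation}
then $P_p^\infty$ and $P_q^\infty$ are mutually absolutely continuous. Otherwise they are singular.
\end{Theorem}

{\it Proof.} The probability density $p_i(1-p_i)^{[t]}$ is at most $e^{p_i}e_i(t)$. So its $L^1$ distance from $e_i$ is at most $2(e^{p_i}-1)\le4p_i$. Hence $\int|r_p([t])-m_p(t)|\,dt\le4$, and likewise for $q$. Thus (\ref{crit}) is equivalent to (\ref{hel}).

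{\it Step 1.} Suppose that (\ref{hel}) fails. Put $u=\I_{[0,T]}(m_q-m_p)/(m_q+m_p)$. The means of $\sum u(T_i)$ under $q$ and $p$ differ by
\[
\int_0^T\frac{(m_q-m_p)^2}{m_q+m_p}\,dt,
\]
which tends to infinity with $T$. By (\ref{var}), both variances are at most the same integral. By Chebyshev's inequality the laws of $\xi$ are singular. As $\xi$ is a function of the curve and the independent process $\Pi$, the laws of the curve are singular too.

{\it Step 2.} Let $P$ and $Q$ be two laws of a locally finite set $\xi\subset[0,\infty)$, each generated by independent points $T_i$ with positive densities. We show that they are equivalent or singular. Zero--one arguments of this kind are used for perturbed lattices by Peres \& Sly (2014).

Let $P(A)=0<Q(A)$. Define the event $A_k$ as follows: the vectors $(s_1,\ldots,s_k)$ for which replacing the $k$ smallest points of $\xi$ by $s_1,\ldots,s_k$ gives an element of $A$ form a set of positive Lebesgue measure. Apply Fubini's theorem to each of the countably many sets of $k$ indices. We get $P(A_k)=0$ and $Q(A\setminus A_k)=0$. The event $A^*=\limsup A_k$ does not change when finitely many $T_i$ are changed. By Kolmogorov's zero--one law $Q(A^*)=1$, while $P(A^*)=0$.

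{\it Step 3.} Suppose that (\ref{hel}) holds. By Lemma \ref{taub} there is $i_0$ such that $\varepsilon_i=2|q_i/p_i-1|\le1/10$ for $i>i_0$. Put $f_i^0=e_i$ for all $i$, and $f_i^1=q_ie^{-q_it}$ for $i>i_0$. For $i\le i_0$ put $f_i^1=e_i$ and $\varepsilon_i=0$. The function $\sum(f_i^1-f_i^0)$ differs from $m_q-m_p$ by an exponentially decreasing function. By Lemma \ref{taub}, the right side in Theorem \ref{comp} is finite for $T=\infty$.

So $d(Q_s^\infty,Q_{s'}^\infty)<1$ whenever $|s-s'|$ is less than a fixed positive number. By Step 2 these laws are equivalent. A finite chain of such pairs joins $s=0$ to $s=1$. A change of the first $i_0$ densities to other positive densities preserves equivalence. Hence the laws of $\xi$ under $p$ and $q$ are equivalent.

{\it Step 4.} Take the rounded curve with $\widehat M_k=\mu(k)$ for all $k$. It is a fixed function of $\xi$, so its laws under $p$ and $q$ are equivalent. By (\ref{Hk}) and Lemma \ref{miss} with $T=\infty$, we have $\sum H_k<\infty$ a.s.\ under $q$. Kakutani (1948) proved that two products of equivalent laws are equivalent if the product of their Hellinger affinities is positive. We apply this to the rescaled gaps, conditionally on the order. It shows that the law of $\widehat R$ under $q$ is equivalent to $P_q^\infty$. The same holds for $p$. $\Box$

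\medskip
The increments of the curve are dependent, and Section 3 shows that this dependence changes the information by the factor $\sigma^{-2}$. Nevertheless the criterion (\ref{crit}) involves only the mean curves.

For example, let $p_i$ and $q_i$ both equal $ci^{-1/\theta}(1+O(i^{-\gamma}))$ with $1/2<\gamma<1$. Then $m_q-m_p=O(t^{\theta(1-\gamma)-1})$, and (\ref{hel}) holds. So in this class the infinite curve determines $\theta$ and $c$, and no characteristic of $p$ other than functions of $(\theta,c)$ can be estimated consistently from it. The curve also misses much rougher changes.

\begin{Corollary}
For every $p$ satisfying (\ref{rv}) there is a distribution $q$ such that $P_q^\infty$ is equivalent to $P_p^\infty$, and there are only $O(\ln^2N)$ different numbers among $q_1,\ldots,q_N$.
\end{Corollary}

{\it Proof.} Put $z_k=p_{2^{k+1}}$. There is $A>1$ such that $p_i\in[z_k,Az_k]$ for $2^k\le i<2^{k+1}$. Choose an integer $L$ with $(1-1/A)^L\le1/2$. By Carath\'eodory's theorem, the counting measure of these $p_i$ has the same moments of orders $0,\ldots,Lk$ as a measure carried by at most $Lk+1$ of them. Round the masses of this measure to neighbouring integers, keeping their sum. Let $q_i$, $2^k\le i<2^{k+1}$, be its atoms with these multiplicities.

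The function $ze^{-zt}$ is bounded by $Cz_ke^{-z_kt/2}$ in the complex disc with center $(A+1)z_k/2$ and radius $Az_k/2$. So its Taylor polynomial of degree $Lk$ approximates it on $[z_k,Az_k]$ within $C2^{-k}z_ke^{-z_kt/2}$. Taking the rounding into account, we get for $k\ge1$
\[
\Big|\sum_{2^k\le i<2^{k+1}}(q_ie^{-q_it}-p_ie^{-p_it})\Big|\le Ckz_ke^{-z_kt/2}.
\]
Make this replacement for all $k\ge k_0$, where $k_0$ is so large that the total mass changes by less than $p_1$. Restore the total mass by changing the first probability, and reorder. Then $m_q-m_p=O(t^{-1}\ln t)$ as $t\to\infty$. So (\ref{hel}) holds by (\ref{kar}). $\Box$

\medskip
For the law (\ref{man}) this example also shows that the order $N/\ln^2N$ in Lemma \ref{taub} is attained.

Condition (\ref{rv}) cannot simply be omitted from Theorem \ref{dich}. Let $p_i=2^{-i}$, and let $q$ be obtained by merging the first two urns. Then $\sum|r_p(n)-r_q(n)|<\infty$, so (\ref{crit}) holds. Following the rigidity argument of Holroyd \& Soo (2013), take $u(t)=(1-L^{-1}\ln^+t)^+$. We have $\Var\,u(T_i)\le\min(CL^{-2},p_ie^L)$, and likewise for $q$. So the variance of $\sum u(T_i)$ is $O(1/L)$ under both laws. The difference of the means tends to 1 as $L\to\infty$. Hence the laws are singular.

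\section*{Appendix: Comparison theorem for points without indices}

Let $p_1\ge p_2\ge\ldots>0$ satisfy (\ref{rv}). Here their sum need not be 1. Let $f_i^0$ and $f_i^1$ be probability densities on $(0,\infty)$ such that
\begin{equation}\label{env}
\big|\ln(f_i^j(t)/e_i(t))\big|\le\varepsilon_i(1+p_it),\quad j=0,1,\qquad 0\le\varepsilon_i\le1/10 .
\end{equation}
For $s\in[0,1]$, let the points $T_i$ be independent with densities $(1-s)f_i^0+sf_i^1$. Denote the law of the set $\{T_1,T_2,\ldots\}\cap[0,T]$ by $Q_s^T$. Put $\dot f_i=f_i^1-f_i^0$ and $\dot m=\sum\dot f_i$.

\begin{Theorem}\label{comp}
There is a constant $C$, depending only on $p$, such that for all $0<T\le\infty$ and $s,s'\in[0,1]$
\[
d(Q_s^T,Q_{s'}^T)\le C|s-s'|\left(\int_0^T\frac{\dot m^2}{m_p}\,dt+\sum_i\frac{\varepsilon_i^2}{i}\right)^{1/2}.
\]
\end{Theorem}

If the indices were observed, the natural bound would contain $\sum\varepsilon_i^2$. We gain the factor $1/i$ because a symmetric function has almost the same projections on different coordinates.

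\medskip
{\it Proof.} It is enough to consider $T<\infty$ and a finite right side. Let $F$ be a function of $\{T_i\}\cap[0,T]$ with values in $[0,1]$. Fix $s$, and write $f_i$ for the density of $T_i$. The first two terms of the decomposition of Hoeffding (1948) are
\[
g_i(t)=\E(F\mid T_i=t)-\E F,
\]
\[
F_{ij}(t,u)=\E(F\mid T_i=t,T_j=u)-\E F-g_i(t)-g_j(u).
\]
We define the conditional expectations for all $t,u$ by substitution. The functions $g_i$ are bounded by 1 and constant on $(T,\infty)$. As $\sum\int_0^T|\dot f_i|<\infty$, we may differentiate factor by factor:
\[
\frac d{ds}\E F=\sum_i\int\dot f_ig_i\,dt .
\]
We must bound this sum uniformly in $F$ and $s$.

{\it Step 1. Notation.} By (\ref{env}),
\[
C^{-1}p_ie^{-1.1p_it}\le f_i(t)\le Cp_ie^{-0.9p_it},\qquad
|\dot f_i(t)|\le C\varepsilon_ip_ie^{-0.8p_it}.
\]
For $k\ge0$ put $B_k=\{i:2^k\le i<2^{k+1}\}$, $t_k=1/p_{2^k}$, and
\[
\|g\|_k^2=\frac1{t_k}\int_0^\infty g(t)^2e^{-1.1t/t_k}\,dt .
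\]
We have $t_{k+1}/t_k\to2^{1/\theta}>2$. So $t_{k+1}\le Ct_k$, and there is $\delta\in[1/2,1)$ with
\begin{equation}\label{geo}
2^{k-l}t_l/t_k\le C\delta^{k-l},\quad l\le k .
\end{equation}
For $i\in B_k$ and $j\in B_{k+1}$ these bounds give
\[
\int\frac{\dot f_i^2}{f_i}\le C\varepsilon_i^2,\quad \int\frac{f_i^2}{f_j}\le C,\quad
\|g\|_k^2\le C\int g^2f_i,\quad \|g\|_k\le C\|g\|_{k+1}.
\]
Define $v_k\ge0$ by
\[
v_k^2=\sum_{i\in B_k}\E g_i(T_i)^2+\sum_{i\in B_k}\sum_{j\in B_{k+1}}\E F_{ij}(T_i,T_j)^2 .
\]
By orthogonality, $\sum v_k^2\le\Var F\le1$.

{\it Step 2. Symmetry.} The function $\E(F\mid T_i=t,T_j=u)$ is symmetric in $t$ and $u$. So its integral against $f_i(u)\,du$ equals $g_j(t)+\E F$. Hence
\[
\int F_{ij}(t,u)f_i(u)\,du=g_j(t)-g_i(t)-c_{ij},\qquad c_{ij}=\int g_jf_i .
\]
By the Cauchy--Schwarz inequality, for $i\in B_k$ and $j\in B_{k+1}$,
\[
\int(g_j-g_i-c_{ij})^2f_i\le\E F_{ij}(T_i,T_j)^2\int\frac{f_i^2}{f_j}\le C\,\E F_{ij}(T_i,T_j)^2 .
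\]
Let $\overline g_k$ be the average of $g_i$ over $B_k$. Averaging over $j$, we get constants $c_i$ with
\begin{equation}\label{one}
\sum_{i\in B_k}\int(\overline g_{k+1}-g_i-c_i)^2f_i\le C2^{-k}v_k^2 .
\end{equation}
Averaging over $i$ as well, we get constants $\overline c_k$ such that the functions $d_k=\overline g_{k+1}-\overline g_k-\overline c_k$ satisfy
\begin{equation}\label{two}
\|d_k\|_k\le C2^{-k}v_k .
\end{equation}
Also $\|\overline g_k\|_k\le C2^{-k/2}v_k$, and therefore $|\overline c_k|\le C2^{-k/2}(v_k+v_{k+1})$.

Put $G_k=\overline g_k+\sum_{l\ge k}\overline c_l$. Then $G_{k+1}-G_k=d_k$ and $2^{k/2}\|G_k\|_k\le C\sum_{l\ge k}2^{(k-l)/2}v_l$. By Young's inequality for convolutions,
\begin{equation}\label{three}
\sum_k2^k\|G_k\|_k^2\le C .
\end{equation}

{\it Step 3. One function for each block.} For $k\ge1$ put
\[
u_k=\sum_{i\in B_{k-1}}\dot f_i,\qquad \eta_k=\Big(2^{-k}\sum_{i\in B_{k-1}}\varepsilon_i^2\Big)^{1/2},\qquad
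\eta=\Big(\sum_k\eta_k^2\Big)^{1/2}.
\]
Then $\eta^2\le\sum\varepsilon_i^2/i$, and
\begin{equation}\label{uk}
\int u_k=0,\qquad |u_k(t)|\le C2^k\eta_kt_k^{-1}e^{-0.8t/t_k}.
\end{equation}
As $\int\dot f_i=0$, the Cauchy--Schwarz inequality and (\ref{one}) give
\begin{equation}\label{err1}
\sum_{k\ge1}\Big|\sum_{i\in B_{k-1}}\int\dot f_ig_i-\int u_kG_k\Big|\le C\sum_{k\ge1}\eta_kv_{k-1}\le C\eta .
\end{equation}

{\it Step 4. One function for all blocks.} Let $r=\min\{k\ge0:t_k\ge T\}$ and $t_{-1}=0$. Put
\[
g=G_r-\sum_{l<r}d_l\I(t\le t_l).
\]
So $g=G_l$ on $(t_{l-1},t_l]$ for $l\le r$, and $g=G_r$ on $(t_{r-1},\infty)$. For every $k$,
\[
G_k-g=\sum_{l<k}d_l\I(t\le t_l)-\sum_{k\le l<r}d_l\I(t>t_l)+\sum_{r\le l<k}d_l\I(t>t_l).
\]
We integrate the three kinds of terms against $u_k$, using (\ref{geo}), (\ref{two}) and (\ref{uk}). If $l<k$, then
\[
\int_0^{t_l}|u_kd_l|\le C2^k\eta_k\frac{t_l}{t_k}\|d_l\|_l\le C\delta^{k-l}\eta_kv_l .
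\]
If $l\ge k$, then $t_l\ge t_k$, and by the Cauchy--Schwarz inequality
\[
\int_{t_l}^\infty|u_kd_l|\le C2^k\eta_k\|d_l\|_l\left(\frac{t_l}{t_k^2}\int_{t_l}^\infty e^{-0.5t/t_k}dt\right)^{1/2}\le C2^{k-l}\eta_kv_l .
\]
If $r\le l<k$, then on $(t_l,\infty)$ the function $d_l$ is a constant of modulus at most $C\|d_l\|_l$. Also $\int_{t_l}^\infty u_k=-\int_0^{t_l}u_k$. So we get the same bound as in the first case. Altogether,
\begin{equation}\label{err2}
\sum_{k\ge1}\Big|\int u_k(G_k-g)\Big|\le C\sum_{k,l}\delta^{|k-l|}\eta_kv_l\le C\eta .
\end{equation}

{\it Step 5. The main term.} The function $g$ is bounded. On $(T,\infty)$ it equals a constant $\gamma$, and $|\gamma|\le C\|G_r\|_r$. Hence
\[
\sum_{k\ge1}\int u_kg=\int_0^T\dot m\,(g-\gamma)\,dt .
\]
By (\ref{kar}), $m_p\le C2^l/t_l$ on $(t_{l-1},t_l]$, and $\Phi_p(T)\le C2^r$. So (\ref{three}) gives
\[
\int_0^T(g-\gamma)^2m_p\,dt\le C\sum_{l\le r}2^l\|G_l\|_l^2\le C .
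\]
By the Cauchy--Schwarz inequality, (\ref{err1}) and (\ref{err2}),
\[
\Big|\frac d{ds}\E F\Big|\le C\left(\int_0^T\frac{\dot m^2}{m_p}\,dt\right)^{1/2}+C\eta .
\]
It remains to integrate in $s$. $\Box$

\bigskip

\footnotesize

{\sc Bahadur, R. R.}, 1960. On the number of distinct values in a large sample from an infinite discrete distribution. Proc. Nat. Inst. Sci. India, 26A, Supp. II, 67--75.

{\sc Chebunin, M., Kovalevskii, A.}, 2016. Functional central limit theorems for certain statistics in an infinite urn scheme. Statist. Probab. Lett., 119, 344--348.

{\sc Chebunin, M., Kovalevskii, A.}, 2017. A statistical test for the Zipf's law by deviations from the Heaps' law. arXiv:1711.01083.

{\sc Chebunin, M., Kovalevskii, A.}, 2019. Asymptotically normal estimators for Zipf's law. Sankhya A, 81, 482--492. arXiv:1706.01419 (statements are numbered as in the preprint).

{\sc Favaro, S., Naulet, Z.}, 2023. Near-optimal estimation of the unseen under regularly varying tail populations. Bernoulli, 29. arXiv:2104.03251.

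{\sc Feller, W.}, 1971. An Introduction to Probability Theory and Its Applications, Vol. II, 2nd ed. Wiley.

{\sc Gnedin, A., Hansen, B., Pitman, J.}, 2007. Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. Probab. Surveys, 4, 146--171.

{\sc Han, Y., Niles-Weed, J.}, 2024. Approximate independence of permutation mixtures. arXiv:2408.09341.

{\sc Heaps, H. S.}, 1978. Information Retrieval: Computational and Theoretical Aspects. Academic Press.

{\sc Herdan, G.}, 1960. Type-Token Mathematics. Mouton.

{\sc Hoeffding, W.}, 1948. A class of statistics with asymptotically normal distribution. Ann. Math. Statist., 19, 293--325.

{\sc Holroyd, A. E., Soo, T.}, 2013. Insertion and deletion tolerance of point processes. Electron. J. Probab., 18, paper No. 74.

{\sc Kakutani, S.}, 1948. On equivalence of infinite product measures. Ann. of Math., 49, 214--224.

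{\sc Karlin, S.}, 1967. Central limit theorems for certain infinite urn schemes. J. Math. Mech., 17, 373--401.

{\sc Korevaar, J.}, 2004. Tauberian Theory: A Century of Developments. Springer.

{\sc Peres, Y., Sly, A.}, 2014. Rigidity and tolerance for perturbed lattices. arXiv:1409.4490.

{\sc Rio, E.}, 2009. Upper bounds for minimal distances in the central limit theorem. Ann. Inst. H. Poincar\'e Probab. Statist., 45, 802--817.

{\sc van der Vaart, A. W., Wellner, J. A.}, 1996. Weak Convergence and Empirical Processes. Springer.

\end{document}
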